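# A Short Proof of Exactness for Lagrangian Neural Network Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations verify a neural network by bounding the worst-case violation of a specification. Dvijotham, Stanforth, Gowal, Qin, De and Kohli showed that a Lagrangian relaxation for ReLU networks of any depth is exact when some local optimum has large enough margins of linearity. Their proof checks complementary slackness, stationarity and the semidefiniteness of a block-tridiagonal Hessian. We prove the same theorem without these three checks. A scalar inequality is summed over the neurons, the sum telescopes over the layers, and the resulting bound already forces the semidefinite constraint. One argument covers both the shallow and the deep theorem. We also deduce the guarantee for the scalable, diagonally dominant relaxation.

## 1 INTRODUCTION

A gradient-based attack on a neural network gives a lower bound on the worst-case violation of a specification, and a convex relaxation gives an upper bound. When the two meet, the verification problem is solved exactly. The main theorem of Dvijotham et al. [2020, Theorem 2] guarantees this under a condition on the gradients and pre-activations at a locally optimal attack.

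We give an elementary proof of that theorem. It uses only the quadratic constraints of the relaxation to show that the attack is globally optimal, so the same few lines also show that the relaxation is exact. The complete proof is Appendix A, and it relies on no cited result.

### 1.1 Related work

The relaxation goes back to the quadratic encoding of the ReLU by Raghunathan et al. [2018]. The only proof of the exactness theorem that we know of is the original one [Dvijotham et al., 2020, Appendices B and C]. Later work on tightness proves different statements. Zhang [2020] analyzes a least-squares version of the attack problem. Azuma et al. [2025, 2026] treat structured networks with one hidden layer. Chiu and Zhang [2023] certify solutions of a low-rank relaxation from their multipliers.

Our tools have classical sources. Bounding a quadratic program by a globally nonnegative quadratic polynomial is the viewpoint of Shor [1987]. Telescoping a function along a cascade is the storage-function method of Willems [1972]. Its closest use to ours is by Pauli et al. [2024], who chain quadratic value functions through the layers to bound Lipschitz constants. Bounds of that kind rest on the inequality $h(d-h)\ge0$ between the input increment $d$ and the output increment $h$ of a ReLU [Fazlyab et al., 2019]. We keep the exact value of $h(d-h)$, which is the margin times the linearization error.

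### 1.2 Contributions

**One inequality in place of the optimality conditions:** The original proof posits multipliers and checks five families of slackness identities. It then needs the gradient of the Lagrangian to vanish, a calculation written out there for one hidden layer. Finally it assembles the Hessian, splits it into overlapping blocks and takes Schur complements. We use a scalar identity, the bound $hd\le\theta h^2+d^2/(4\theta)$ and a telescoping sum. The multipliers that result are those of Dvijotham et al. What is new is the argument that they work.

**One proof for all depths:** The original treatment proves the shallow theorem separately, through a limit $\kappa\to0$. Our proof never inverts a multiplier, so the shallow theorem is a special case, and the optimum of the relaxation is attained.

## 2 PROBLEM FORMULATION AND SETUP

**Notation:** For a vector $v$, we write $[v]$ for the diagonal matrix with diagonal $v$. Products $\odot$, squares, quotients, maxima, absolute values and the order $\le$ are taken entrywise. The semidefinite order is $\preceq$, and $\mathbf 1$ is the all-ones vector.

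### 2.1 Verification as optimization

Let $\mathbf x=(x_0,\dots,x_K)\in\mathbb R^N$ be a vector of free variables, and abbreviate
$$a_k=W_{k-1}x_{k-1}+b_{k-1},\qquad k=1,\dots,K.$$
Call $\mathbf x$ a *run* if $l_0\le x_0\le u_0$ and $x_k=\mathrm{ReLU}(a_k)$ for all $k\geq1$. For a specification $\psi(x_K)=c^Tx_K+\text{const}$, the verification problem is to find
$$\mathrm{OPT}=\max\{\psi(x_K):\mathbf x\text{ is a run}\}.\tag{1}$$

### 2.2 Quadratic and linear constraints

Fix any bounds $\mathbf l\le\mathbf x\le\mathbf u$ that extend the input bounds and hold on all runs. Put $\epsilon_k=(u_k-l_k)/2$ and
$$B_k=(x_k-l_k)\odot(u_k-x_k)=\epsilon_k^2-\big(x_k-\tfrac{l_k+u_k}{2}\big)^2.$$
Every run satisfies
$$x_k\odot(a_k-x_k)=0,\qquad x_k-a_k\ge0,\qquad x_k\ge0\qquad(1\le k\le K),$$
as well as $B_k\ge0$ for $0\le k\le K$.

## 3 EXACTNESS OF THE LAGRANGIAN RELAXATION

### 3.1 The relaxation

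A *penalty* is a polynomial in $\mathbf x$ of the form
$$P=\sum_{k=1}^K\Big(\lambda_k^T\big(x_k\odot(a_k-x_k)\big)+(\mu_k^+)^T(x_k-a_k)+(\mu_k^-)^Tx_k\Big)+\sum_{k=0}^K\nu_k^TB_k,\tag{2}$$
where $\mu^\pm,\nu\ge0$ and $\lambda$ is unrestricted. A sum of penalties is a penalty, and every penalty is nonnegative on runs. The Lagrangian is $L=\psi+P$. The relaxation [Dvijotham et al., 2020, (9)] is
$$\mathrm{REL}=\inf\Big\{\max_{\mathbf l\le\mathbf x\le\mathbf u}L(\mathbf x)\ :\ L=\psi+P,\ P\text{ a penalty},\ \nabla^2L\preceq0\Big\}.\tag{3}$$
Since $L\ge\psi$ on runs, $\mathrm{OPT}\le\mathrm{REL}$.

Dvijotham et al. also strengthen (3) with linear cuts. Any affine inequalities valid on all runs may be added to (2) with nonnegative multipliers, and all our proofs apply unchanged.

### 3.2 Conditions for a single hidden layer

**Definition 3.1 (Margins and gradients).** Let $\mathbf x^*$ be a run with pre-activations $a_k^*$. Its *margins of linearity* are $s_k=|a_k^*|$. Let $z_k$ be the $0/1$ indicator vector of $a_k^*>0$. The *gradients* of the run are
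$$g_K=c,\qquad g_{k-1}=W_{k-1}^T(z_k\odot g_k).\tag{4}$$

We index each margin by the layer of its neuron, as the conditions of the original theorem require. Those conditions divide by $s_k$ and $\epsilon_0$, so they presuppose $s_k>0$ and $\epsilon_0>0$, and we assume this throughout. The network is then affine near $x_0^*$, and (4) is the chain rule for $g_k=\partial\psi/\partial x_k$.

Informally, *a local optimum is certified to be global when its margins are large compared with the gradients at the hidden neurons.*

**Theorem 1** (Dvijotham et al., 2020, Theorem 1). *Let $K=1$ and let $x_0^*$ be locally optimal for (1). If*
$$W_0^T\left[\frac{\max(c,0)}{2s_1}\right]W_0\preceq\left[\frac{|g_0|}{\epsilon_0}\right],$$
*then $x_0^*$ is globally optimal and $\mathrm{REL}=\mathrm{OPT}$.*

*Proof.* Take $K=1$, $\theta_1=1$ and $\kappa_1=0$ in Theorem 2. $\square$

### 3.3 Conditions for deep networks

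The main theorem follows. Our statement adds two things to the original: $\theta_K=1$ is allowed, and the infimum is attained.

**Theorem 2** (Dvijotham et al., 2020, Theorem 2). *Let $x_0^*$ be locally optimal for (1). Let $\kappa_1,\dots,\kappa_K\ge0$, let $\theta_1,\dots,\theta_{K-1}\in(0,1)$ and $\theta_K\in(0,1]$, and put $\lambda_k=\max(g_k,\kappa_k)/s_k$. Suppose that*
$$W_{k-1}^T\left[\frac{\lambda_k}{4\theta_k(1-\theta_{k-1})}\right]W_{k-1}\preceq[\lambda_{k-1}],\qquad k=2,\dots,K,\tag{5a}$$
$$W_0^T\left[\frac{\lambda_1}{2\theta_1}\right]W_0\preceq\left[\frac{|g_0|}{\epsilon_0}\right].\tag{5b}$$
*Then $x_0^*$ is globally optimal, $\mathrm{REL}=\mathrm{OPT}$, and the infimum in (3) is attained.*

*Proof.* The proof is in Appendix A. $\square$

**Interpretation of the conditions:** Define the nonnegative vectors
$$p_0=\frac{|g_0|}{2\epsilon_0},\qquad p_k=(1-\theta_k)\lambda_k,\qquad q_k=\frac{\lambda_k}{4\theta_k}\qquad(1\le k\le K).$$
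Multiplying (5a) by $1-\theta_{k-1}$ and (5b) by $1/2$ puts them in the common form
$$W_{k-1}^T[q_k]W_{k-1}\preceq[p_{k-1}],\qquad k=1,\dots,K.\tag{6}$$
Think of $p_k$ as the curvature of a quadratic upper bound on the specification, seen from layer $k$. Passing backward through the ReLUs changes the curvature from $p_k$ to $q_k$. Condition (6) says that, after passing through the weights too, it is at most $p_{k-1}$. At the input, $p_0$ is the largest curvature that the slope $g_0$ can offset across a box of width $2\epsilon_0$.

## 4 EXACTNESS OF THE SCALABLE RELAXATION

The algorithm of Dvijotham et al. solves a restriction of (3) in which $\nu$ is determined by $\lambda$ and auxiliary vectors $\delta_1,\dots,\delta_K\ge0$:
$$\nu_k=\max\big(\delta_k-\lambda_k+|M_k|\mathbf 1,\,0\big),\qquad M_k=W_k^T\left[\frac{\lambda_{k+1}^2}{4\delta_{k+1}}\right]W_k.\tag{7}$$
Here $\lambda_0=\delta_0=0$ and $M_K=0$. An entry of $\delta$ may vanish only if the same entry of $\lambda$ does, and the quotient is then read as $0$. Appendix B shows that this convention does not affect the result.

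Let $G(\mathbf x,L)$ be the maximum over the box $\mathbf l\le\mathbf y\le\mathbf u$ of the tangent function $L(\mathbf x)+\nabla L(\mathbf x)^T(\mathbf y-\mathbf x)$. Let $\mathrm{DD}$ be the infimum of $G(\mathbf x,L)$ over $\mathbf x$, $\lambda$, $\delta\ge0$ and $\mu\ge0$, with $\nu$ given by (7). This is problem (16) of their paper. In our notation, their condition (17) becomes (8) below.

**Theorem 3** (Dvijotham et al., 2020, Theorem 4). *In the setting of Theorem 2, replace (5) by*
$$\big|W_{k-1}^T[q_k]W_{k-1}\big|\mathbf 1\le p_{k-1},\qquad k=1,\dots,K.\tag{8}$$
*Then $\mathrm{DD}=\mathrm{OPT}$.*

*Proof.* The proof is in Appendix B. $\square$

## 5 CONCLUSIONS

The exactness theorem comes down to a fact about one neuron: its linearization error, multiplied by its margin, is a quadratic form in its input and output increments. The hypotheses of the theorem let these forms telescope back to the input, where the box constraint cancels what remains. Every step uses only constraints that the relaxation already contains, so the relaxation is exact.

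## References

G. Azuma, S. Kim, and M. Yamashita. Tight semidefinite relaxations for verifying robustness of neural networks. *arXiv:2504.09934*, 2025.

G. Azuma, S. Kim, and M. Yamashita. Order-2 tightness of block-sparse SOS relaxations for one-layer ReLU network verification with a matching input-sharing graph. *arXiv:2607.20013*, 2026.

H.-M. Chiu and R. Y. Zhang. Tight certification of adversarially trained neural networks via nonconvex low-rank semidefinite relaxations. In *International Conference on Machine Learning*, 2023.

K. Dvijotham, R. Stanforth, S. Gowal, C. Qin, S. De, and P. Kohli. Efficient neural network verification with exactness characterization. In *Proceedings of the 35th Uncertainty in Artificial Intelligence Conference*, PMLR 115:497–507, 2020.

M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. In *Advances in Neural Information Processing Systems*, 2019.

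P. Pauli, D. Gramlich, and F. Allgöwer. Lipschitz constant estimation for general neural network architectures using control tools. *arXiv:2405.01125*, 2024.

A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. In *Advances in Neural Information Processing Systems*, 2018.

N. Z. Shor. Quadratic optimization problems. *Soviet Journal of Computer and Systems Sciences*, 25:1–11, 1987.

J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, 45:321–351, 1972.

R. Y. Zhang. On the tightness of semidefinite relaxations for certifying robustness to adversarial examples. In *Advances in Neural Information Processing Systems*, 2020.

## Appendix

## A Proof of Theorem 2

Let $\mathbf x\in\mathbb R^N$ be arbitrary, not necessarily a run. Put
$$\psi^*=\psi(x_K^*),\qquad h_k=x_k-x_k^*,\qquad V_k=g_k^Th_k+p_k^Th_k^2.$$

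**One neuron.** Fix a neuron in a layer $k\ge1$ and drop its indices. Let $d=a-a^*$ and $r=x-za$. Since $x^*=za^*$, we also have $r=h-zd$. The key identity is
$$x(a-x)+sr=h(d-h).\tag{9}$$
For $z=0$ it holds because $h=r=x$ and $d-h=a-x+s$. For $z=1$ it holds because $h=x-s$ and $d-h=a-x=-r$.

Now $r$ is either $x$ or $x-a$, and $\lambda s\ge g$. Hence
$$\pi=\lambda x(a-x)+(\lambda s-g)r$$
is a penalty. By (9), $\lambda\ge0$ and $hd\le\theta h^2+d^2/(4\theta)$,
$$g(h-zd)+\pi=\lambda h(d-h)\le qd^2-ph^2.\tag{10}$$

**One layer.** Sum (10) over the neurons of layer $k$, and let $P_k$ be the sum of their penalties. The increments $d$ form the vector $W_{k-1}h_{k-1}$, so (4) and (6) give
$$V_k+P_k\le g_{k-1}^Th_{k-1}+h_{k-1}^TW_{k-1}^T[q_k]W_{k-1}h_{k-1}\le V_{k-1}.\tag{11}$$

**The input.** Fix an input coordinate and again drop indices. If $g>0$, local optimality forces $x^*=u$, so $B=-2\epsilon h-h^2$. If $g<0$, it forces $x^*=l$, so $B=2\epsilon h-h^2$. As $p=|g|/(2\epsilon)$, both cases give $pB=-gh-ph^2$, and this is trivial when $g=0$. Thus the penalty $P_0=p_0^TB_0$ equals $-V_0$.

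**Conclusion.** Let $L^*=\psi+P_0+\dots+P_K$. We have $\psi-\psi^*=g_K^Th_K\le V_K$, so (11) telescopes to
$$L^*(\mathbf x)-\psi^*\le V_K+P_K+\dots+P_0\le V_0+P_0=0\qquad\text{for all }\mathbf x\in\mathbb R^N.\tag{12}$$
A quadratic polynomial that is bounded above on $\mathbb R^N$ is concave, since it would tend to $+\infty$ along any direction of positive curvature. So $L^*$ is feasible in (3), and
$$\psi^*\le\mathrm{OPT}\le\mathrm{REL}\le\max_{\mathbf l\le\mathbf x\le\mathbf u}L^*(\mathbf x)\le\psi^*.\qquad\square$$

## B Proof of Theorem 3

For a symmetric matrix $M$, the bound $2|v_iv_j|\le v_i^2+v_j^2$ gives
$$v^TMv\le(|M|\mathbf 1)^Tv^2.\tag{13}$$
Hence (8) implies (6), and Appendix A applies. In particular $\mathrm{OPT}=\psi^*$.

**Lower bound.** Take any admissible $\lambda,\delta,\mu$, with $\nu$ given by (7). The quadratic part of $L$, evaluated at $(v_0,\dots,v_K)$, is
$$\sum_{k=1}^K\lambda_k^T(v_k\odot W_{k-1}v_{k-1})-\sum_{k=0}^K(\lambda_k+\nu_k)^Tv_k^2.$$
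Apply the scalar bound $\lambda vw\le\delta v^2+\lambda^2w^2/(4\delta)$ to each term of the first sum, and then apply (13). The quadratic part is at most
$$\sum_{k=0}^K\big(\delta_k+|M_k|\mathbf 1-\lambda_k-\nu_k\big)^Tv_k^2\le0.$$
So $L$ is concave and lies below its tangent functions. Therefore $G(\mathbf x,L)\ge\max_{\mathbf l\le\mathbf y\le\mathbf u}L(\mathbf y)\ge\mathrm{OPT}$ for every $\mathbf x$.

**Upper bound.** Take the multipliers $\lambda,\mu$ of $L^*$, and put $\delta_k=\theta_k\lambda_k$. Then $\lambda_k^2/(4\delta_k)=q_k$ and $\delta_k-\lambda_k=-p_k$ for $k\ge1$. By (7) and (8), $\nu_k=0$ for $k\ge1$ and $\nu_0\le p_0$. The resulting Lagrangian is therefore
$$L=L^*-R,\qquad R=(p_0-\nu_0)^TB_0.$$
Since $\mathbf x^*$ is a run, $L^*(\mathbf x^*)\ge\psi^*$. By (12), $\mathbf x^*$ is then a global maximizer of $L^*$, so the tangent function of $L^*$ at $\mathbf x^*$ is the constant $\psi^*$. The function $R$ is concave and nonnegative on the box, so its tangent functions are nonnegative on the box. Hence $G(\mathbf x^*,L)\le\psi^*=\mathrm{OPT}$. $\square$

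**The quotient $0/0$.** Dvijotham et al. [2020, Appendix D.3] read $\lambda^2/\delta$ as $1$ when both entries vanish. Theorem 3 holds under any nonnegative reading, and also if $\delta>0$ is required. The lower bound is unchanged. For the upper bound, use $\delta_k=\theta_k\lambda_k+\eta\mathbf 1$ with $\eta>0$. As $\eta\to0$, the vectors (7) converge to those used above, and $G(\mathbf x^*,L)$ is continuous in $\nu$.
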